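# What Kernel Ridge Regression Learns from One Trajectory with Many Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-dimensional regression with independent samples, kernel ridge regression learns the best polynomial approximation of a degree set by the sample size, even if it interpolates the data. We show that this fails for autoregressions and determine what is learned instead. We fit one trajectory of a nonlinear vector autoregression with $p\to\infty$ lags and a sample size between $p^\ell$ and $p^{\ell+1}$, for any $\ell\ge1$. The estimator converges to an explicit limit. Its prediction risk is the optimal risk of degree $\ell$, multiplied by the ratio of the arithmetic to the geometric mean of a spectral density built from the kernel. Gaussian kernel interpolation is therefore inconsistent even for a linear AR(1) process. Rolling one-step validation does not reveal the problem: a freshly fitted model attains the optimal risk of degree $\ell$, and then deteriorates along an explicit curve although the process is stationary.

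## 1 Introduction

Kernel methods let a forecaster fit nonlinear dynamics without choosing a functional form. The order of the dynamics is rarely known, and extra lags cost little to compute, so long lag windows are common. The theory of kernels with high-dimensional inputs, however, concerns independent samples. In a time series, consecutive inputs overlap almost entirely, and each response becomes part of the following inputs. We show that this changes the function that is learned.

*Nonlinear vector autoregression:* Let $\{X_t\}$ be the stationary $\mathbb R^d$-valued solution of
$$X_t=g(X_{t-1},\dots,X_{t-p_0})+\varepsilon_t. \tag{1.1}$$
For $p\ge p_0$, put $Y_t=(X_t',\dots,X_{t-p+1}')'\in\mathbb R^D$ with $D=dp$. We apply kernel ridge regression (KRR) to the pairs $(Y_{t-1},X_t)$, $1\le t\le T$. The process is fixed, while $p$ and $T$ grow with $p^\ell\ll T\ll p^{\ell+1}$.

Let $\sigma_\ell^2$ be the smallest prediction risk of a polynomial of degree $\ell$ in the past. With independent pairs, the risk of KRR tends to $\sigma_\ell^2$. With one trajectory, we prove that it tends to
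$$\sigma_\ell^2\;\frac{\int w}{\exp\int\log w},$$
where $w$ is an explicit spectral density. The reason is that the high-degree part of the kernel matrix acts as a Toeplitz matrix with symbol $w$. For independent data it acts as a multiple of the identity. KRR thus corrects for an autocorrelation that the errors do not have, and feedback from responses to inputs turns this correction into a bias.

*Literature review:* Our starting point is Düker and Waterbury (2025), who bound the error of KRR in model (1.1) with constants depending on $d$ and $p$. Their bounds treat autoregression and stochastic regression alike. Other guarantees from one trajectory include Ziemann and Tu (2022) and Kachaiev, Villa and Rosasco (2026).

For independent samples, the implicit ridge created by the kernel appears in El Karoui (2010) and Liang and Rakhlin (2020). The closest results to ours are those of Ghorbani, Mei, Misiakiewicz and Montanari (2021) and Mei, Misiakiewicz and Montanari (2022). They show, for uniform inputs on spheres and hypercubes, that KRR learns the projection of degree $\ell$ and that a vanishing penalty is optimal. Donhauser, Wu and Yang (2021) prove a polynomial barrier for more general inputs. Misiakiewicz (2022), Pandit, Wang and Zhu (2024) and Cheng and Mikulincer (2026) study the transition scales $T\asymp D^\ell$.

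For dependent samples, Nakakita and Imaizumi (2022) and Atanasov, Zavatone-Veth and Pehlevan (2024) analyze overparameterized linear regression with exogenous Gaussian covariates. The latter also find optimistic errors at test points correlated with the sample. Nagel (2025) observes that persistent predictors make random feature forecasts favor recent observations. We know of no earlier determination of the limit of KRR in an autoregression with a growing lag window.

*Outline of the paper:* Section 2 defines the estimator and lists the assumptions. Section 3 contains the results and examples. Section 4 develops the tools, and Section 5 proves the theorems.

*Notation:* We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. The law of $Y_t$ is $\pi$, with integral $\pi h$ and $L^2$ norm $\|h\|_\pi$. A star marks an independent copy of the process, and $\mathbb E^*$ integrates over that copy. Integrals over frequencies use $d\nu/2\pi$ on $[-\pi,\pi]$. Constants $c,C>0$ do not depend on $p$, $T$ or the penalty.

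We write $\xi\prec a$ if, for all $q\ge1$ and $\eta>0$, we have $\|\xi\|_{L^q}\le C_{q,\eta}\,p^\eta a$ for large $p$, uniformly in any time indices. This relation is preserved by products and by maxima over polynomially many indices. We write $\xi\prec_Pa$ if $\xi=O_P(p^\eta a)$ for every $\eta>0$. A quantity is *negligible* if it is $\prec p^{-a}$ for every $a$. Throughout, $L=\lceil\log^2p\rceil$.

## 2 Preliminaries

### 2.1 Kernel ridge regression

For a kernel $K$ with reproducing kernel Hilbert space (RKHS) $\mathbb H_K$, the estimator is
$$\widehat g_T=\operatorname*{argmin}_{h\in\mathbb H_K^d}\ \sum_{t=1}^T|X_t-h(Y_{t-1})|^2+\mu\|h\|_{\mathbb H_K^d}^2. \tag{2.1}$$
In the notation of Düker and Waterbury (2025), $\mu=\lambda T$. A fixed $\mu>0$ gives Gaussian process regression with fixed noise variance, and $\mu=0$ denotes the interpolant of minimum norm. The prediction risk is
$$R(h)=\mathbb E^*|X_0^*-h(Y_{-1}^*)|^2=\mathbb E|\varepsilon_0|^2+\|h-g\|_\pi^2.$$

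### 2.2 Assumptions

Fix an integer $\ell\ge1$, and put $\gamma(j)=\mathbb E(X_j'X_0)/d$.

**Assumption G.1** (Stable dynamics). We have $g(y)=Ay+g_0(y)$, where $g_0$ is bounded and measurable and the linear autoregression defined by $A$ is stable. Moreover, $\mathbb EX_t=0$.

The case $A=0$ gives all bounded dynamics. Subtracting the mean of a process preserves the form of $g$.

**Assumption N.1** (Noise). The $\varepsilon_t$ are i.i.d., centered and sub-Gaussian, with a density that is bounded below on compact subsets of $\mathbb R^d$.

**Assumption K.1** (Kernel). For some $\beta\ge0$,
$$K(x,y)=\omega(x)\,\omega(y)\,f(x'y/D),\qquad \omega(y)=e^{-\beta(|y|^2/D-\gamma(0))},\qquad f(u)=\sum_{k\ge0}a_ku^k.$$
Here $0\le a_k\le C^{k+1}/k!$ and $a_0,\dots,a_\ell>0$. If $f$ is a polynomial, $\mu$ is bounded away from zero.

The Gaussian kernel $\exp(-|x-y|^2/(\tau^2D))$ has this form, with $\beta=\tau^{-2}$ and $f(u)=e^{2(u-\gamma(0))/\tau^2}$. So does $(1+x'y/D)^m$ for $m\ge\ell$.

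**Assumption S.1** (Scaling). We have $p\to\infty$ and, for some $\delta>0$,
$$\Delta:=\frac{(1+\mu)p^\ell}{T}+\frac{T}{p^{\ell+1}}\le p^{-\delta}.$$

Note that $\Delta\ge2p^{-1/2}$. All four assumptions are in force from now on.

### 2.3 Polynomial innovations and the kernel spectrum

Project each coordinate of $X_t$ onto the $L^2$ closure of the polynomials of degree at most $\ell$ in $X_{t-1},X_{t-2},\dots$. Call the residual $e_t$, and put $\sigma_\ell^2=\mathbb E|e_t|^2$. The coordinates of $e_{t-1},e_{t-2},\dots$ lie in that closure, so $\{e_t\}$ is white noise. For linear $g$, we have $e_t=\varepsilon_t$.

Let $f_{>m}(u)=\sum_{k>m}a_ku^k$ and define
$$w(\nu)=\mu+\sum_{j\in\mathbb Z}f_{>\ell}(\gamma(j))\,e^{ij\nu}=:\sum_{j\in\mathbb Z}w_je^{ij\nu},\qquad v=\exp\int\log w.$$

**Lemma 2.1.** *We have $w\asymp1+\mu$ and $w(\nu)=v\,|c(e^{i\nu})|^2$, where $c(z)=\sum_{j\ge0}c_jz^j$, $1/c(z)=\sum_{j\ge0}b_jz^j$ and $c_0=b_0=1$. The coefficients are real and decay geometrically, uniformly in $\mu$.*

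*Proof:* The sequence $\gamma$ is positive definite and decays geometrically, by (4.1) below. Hence each power $\gamma^k$ has a nonnegative spectral density. Since $(X_0,X_j)$ has a density, $|\gamma(j)|<\gamma(0)$ for $j\ne0$. For all large $k$, therefore,
$$\sum_{j\ne0}|\gamma(j)|^k\le\gamma(0)^k/2, \tag{2.2}$$
and $w\ge\mu+a_k\gamma(0)^k/2$. This gives $w\asymp1+\mu$.

On a fixed annulus around the unit circle, $w/(1+\mu)$ is analytic and bounded, with real part bounded below. So the Fourier coefficients $l_j$, $j\ge1$, of $\log w$ decay geometrically. Take $c(z)=\exp\sum_{j\ge1}l_jz^j$. ∎

## 3 Exact asymptotics for the kernel estimator

### 3.1 Main results

The first theorem identifies the fitted function. On a new trajectory, its prediction errors are a moving average of the innovations.

**Theorem 3.1.** *We have*
$$\mathbb E^*\Big|X_0^*-\widehat g_T(Y_{-1}^*)-\sum_{j\ge0}c_je^*_{-j}\Big|^2\prec_P\Delta.$$
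*Consequently,*
$$R(\widehat g_T)=\sigma_\ell^2\,\frac{\int w}{\exp\int\log w}+o_P(1). \tag{3.1}$$

The next theorem shows that the extra factor is due entirely to the dependence between the training pairs.

**Theorem 3.2.** *If (2.1) is computed from $T$ independent copies of $(Y_{-1},X_0)$, then $R(\widehat g_T)=\sigma_\ell^2+o_P(1)$.*

**Corollary 3.3.** *Let $K$ be Gaussian and suppose that $\gamma(j)\ne0$ for some $j\ne0$. For data from one trajectory, $R(\widehat g_T)\to\sigma_\ell^2$ in probability if and only if $\mu\to\infty$. If $g$ is linear, this is also necessary and sufficient for consistency in $L^2(\pi)$.*

*Proof:* A Taylor remainder of the exponential vanishes on the real line only at zero. So $w$ is nonconstant, and the ratio in (3.1) exceeds one for every finite $\mu$. The ratio is continuous in $\mu$ and tends to one as $\mu\to\infty$. ∎

In practice, a forecaster is tested on the continuation of its training sample. Let $\widehat g_t$ be the fit to the first $t$ pairs with the same $p$ and $\mu$, and let $\widehat g_t=0$ for $t\le0$.

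**Theorem 3.4.** *Fix $\mu>0$ and $k\ge1$. Then, in probability,*
$$\frac1T\sum_{t=1}^T\Big|X_t-\widehat g_{t-k}(Y_{t-1})-\sum_{j<k}c_je_{t-j}\Big|^2\to0,$$
*and hence*
$$\frac1T\sum_{t=1}^T|X_t-\widehat g_{t-k}(Y_{t-1})|^2\to\sigma_\ell^2\sum_{j<k}c_j^2. \tag{3.2}$$

*Validation:* Every forecast in (3.2) is one step ahead, and $k$ is only the age of the fitted function. The limit equals $\sigma_\ell^2$ at $k=1$, whatever the value of $\mu$. It increases to the value in (3.1) as $k\to\infty$. Rolling validation with refitting at each step therefore misses the bias, and a gap between training and test data exposes it.

*Connection to generalized least squares:* It is classical that filtering a regression can destroy consistency when the regressors are not strictly exogenous; see Hayashi and Sims (1983). Here the kernel applies such a filter without being asked to. Our proof constructs the representer coefficients as a forward filter of the innovations, in the spirit of their remedy.

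*Scope:* No smoothness of $g$ is needed. The coordinates of the inputs are dependent and in general non-Gaussian, also in Theorem 3.2. We do not treat the transition scales $T\asymp p^\ell$, and $d$ and $p_0$ stay fixed.

### 3.2 Examples

Let $X_t=\rho X_{t-1}+\varepsilon_t$ be scalar with unit variance and $0<\rho<1$. Then $\sigma_\ell^2=1-\rho^2$ for every $\ell$.

*Polynomial kernel:* Take $f(u)=(1+u)^2$ and $\ell=1$, and let $\mu\downarrow0$ after $p\to\infty$. Then $w_j=\rho^{2|j|}$ and $c(z)=1/(1-\rho^2z)$. The fitted predictor of $X_t$ is
$$(\rho-\rho^2)\sum_{j\ge1}\rho^{2(j-1)}X_{t-j},$$
and its risk is $1/(1+\rho^2)$. For $\rho=0.9$, the coefficient of the first lag tends to $0.09$ and the risk to about $0.55$. Rolling validation reports $0.19$.

*Gaussian kernel:* Take $\mu=0$ and any $\ell$. Since $\int\log|1-e^{i\nu}|^2=0$, Jensen's inequality gives
$$v\le\int w\,|1-e^{i\nu}|^2\le2(1-\rho)f_{>\ell}'(1).$$
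The limiting risk is thus at least $f_{>\ell}(1)/(2f_{>\ell}'(1))$, uniformly in $\rho$. Its ratio to the risk from independent pairs diverges as $\rho\uparrow1$.

## 4 Auxiliary results

### 4.1 Mixing and moments

The state vector of (1.1) satisfies a geometric drift condition in a suitable norm. Its $p_0$-step transition density is bounded below on compact sets. By Theorem 16.0.1 of Meyn and Tweedie (2009), it is geometrically ergodic, and $\{X_t\}$ is $\beta$-mixing at a geometric rate.

We use this as follows. Take two sets of times at distance at least $L$, each a union of boundedly many intervals. The joint law of the two groups of observations is within negligible total variation distance of the product of their laws. If a function has polynomially bounded second moments under both laws, its two expectations differ negligibly. We call this *separation*.

Splitting a list of times at its largest gap shows in the same way that the joint cumulants satisfy
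$$|\operatorname{cum}(X_{i_1,t_1},\dots,X_{i_m,t_m})|\le C_m\,e^{-\operatorname{diam}(t_1,\dots,t_m)/C_m}, \tag{4.1}$$
since a cumulant vanishes when the variables split into two independent groups.

By G.1, $|X_t|^2\le C(1+\sum_{j\ge0}e^{-cj}|\varepsilon_{t-j}|^2)$. So $|Y_t|^2/D$ is at most a constant plus a weighted sum of the $|\varepsilon_u|^2$. The weights are at most $C/p$ and sum to at most $C$. It follows that $e^{a|Y_t|^2/D}\prec1$ for every $a$. We combine this with
$$|f_{>m}(u)|\le C|u|^{m+1}e^{C|u|},\qquad |f'_{>m}(u)|\le C|u|^me^{C|u|}. \tag{4.2}$$

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_n\prec1$ be centered, with $n\le Cp$. Suppose that each $\xi_i$ depends on the process through at most two time intervals of length at most $CL$. Suppose also that each time lies within distance $L$ of the intervals of at most $CL$ of the $\xi_i$. Then $\sum_i\xi_i\prec\sqrt p$.*

*Proof:* Expand the moment of order $2q$. A term is negligible if one factor is separated from all the others. In each remaining term the factors form at most $q$ clusters, so there are at most $C_qp^qL^{4q}$ such terms. ∎

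Put $\widehat\gamma_{st}=Y_{s-1}'Y_{t-1}/D$ and $\omega_t=\omega(Y_{t-1})$. The lemma, applied also to the process $(X,X^*)$, gives
$$\widehat\gamma_{st}-\gamma(s-t)\prec p^{-1/2},\qquad Y_t'Y_0^*/D\prec p^{-1/2},\qquad \omega_t^{\pm1}-1\prec p^{-1/2}. \tag{4.3}$$

### 4.2 Polynomials and the reproducing kernel Hilbert space

Let $\mathbb H$ be the RKHS of $f(x'y/D)$, with norm $\|\cdot\|$. Its elements are
$$h(y)=\sum_k\langle B_k,y^{\otimes k}\rangle,\qquad \|h\|^2=\sum_kD^k|B_k|^2/a_k<\infty,$$
where the tensors $B_k$ are symmetric and $B_k=0$ if $a_k=0$. Let $\mathcal P\subset\mathbb H$ consist of the polynomials of degree at most $\ell$. We write $h=h_\le+h_>$ for the orthogonal decomposition with $h_\le\in\mathcal P$.

For a list $I$ of coordinates, let $:\!y^I\!:$ be the Wick, or Appell, polynomial of the law $\pi$. We use three identities (Giraitis and Surgailis, 1986), in which $J\subset I$ runs over sublists:
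$$y^I=\sum_{J\subset I}:\!y^J\!:\ \mathbb EY^{I\setminus J},\qquad :\!y^I\!:\;=\sum_{J\subset I}y^J\sum_{\Pi}\prod_{S\in\Pi}\big(-\operatorname{cum}(Y_S)\big), \tag{4.4}$$
$$\mathbb E\big(:\!Y^I\!:\;:\!Y^{I'}\!:\big)=\sum_{\Pi'}\prod_{S\in\Pi'}\operatorname{cum}(Y_S). \tag{4.5}$$
Here $\Pi$ runs over the partitions of $I\setminus J$. The partitions $\Pi'$ are those of $I\sqcup I'$ in which every block meets both lists. For a symmetric tensor $A$, put $\mathcal W(A)=\sum_IA_I:\!y^I\!:$.

By (4.1), the sum of the absolute values of (4.5) over lists $I'$ of a given length is bounded, uniformly in $I$ and $p$. The Schur test gives, for each fixed order,
$$\|\mathcal W(A)\|_\pi\le C|A|. \tag{4.6}$$

**Lemma 4.2.** *For symmetric tensors $A_j$ of order $j$, uniformly in $p$,*
$$\Big\|\sum_{j\le\ell}\mathcal W(A_j)\Big\|_\pi^2\asymp\sum_{j\le\ell}|A_j|^2.$$

*Proof:* Let $q$ be a polynomial of degree $j\in[1,\ell]$, and let $q_I$ be the coefficients of its monomials of degree $j$. It suffices to prove $\sum_Iq_I^2\le C\|q\|_\pi^2$. Indeed, this bounds the top Wick coefficient. By (4.6) we may then subtract the top term and descend in degree.

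Cut time into segments of length $p_0$. For a residue $o$ modulo $\ell+1$, call the segments with that residue *separators*, and the stretches between them *cells*. Given the separators, the cells are independent by the Markov property, and each has a density.

In each cell, take each monomial of degree $m\in[1,\ell]$ and subtract its conditional projection onto the polynomials of lower degree in that cell. Let $\kappa$ be the smallest eigenvalue of the conditional Gram matrices of these residuals, over all $m$. Then $\kappa>0$ almost surely, and its law is the same for all cells.

Consider the monomials of degree $j$ in $q$ that avoid the separators, and replace their factor from each cell by its residual. As a polynomial in the cell variables, $q$ equals the resulting sum plus terms of lower degree. A product of residuals is conditionally orthogonal to every product that has lower degree in some cell. Hence the lower-degree terms are orthogonal to this sum, and products with different degrees across the cells are orthogonal to each other. For given degrees, the Gram matrix is a tensor product. Therefore
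$$\mathbb E(q^2\mid\text{separators})\ge\sum_{I\text{ avoiding the separators}}q_I^2\prod_{\text{cells met by }I}\kappa_{\rm cell}.$$
Choose $\kappa_0\in(0,1)$ with $\mathbb P(\kappa<\kappa_0)\le1/(2\ell)$. Each product then has expectation at least $\kappa_0^\ell/2$. Every $I$ avoids the separators for at least one $o$, so summing over $o$ finishes the proof. ∎

The next lemma is a polynomial analogue of the finite predictor estimate of Baxter (1962). Its proof uses the conjugation argument of Combes and Thomas (1973).

**Lemma 4.3.** *Let $e_t^{(J)}$ be defined like $e_t$, using only the last $J$ lags. Then $\|e_t^{(J)}-e_t\|_{L^2}\le Ce^{-cJ}$.*

*Proof:* Fix a coordinate of $X_t$ and a window of any length $n$. The Wick coefficients $\mathbf a$ of its projection solve $\Gamma\mathbf a=\mathbf b$. The Gram operator $\Gamma$ is bounded below on symmetric tensors by Lemma 4.2. Let $m(I)$ be the largest lag in $I$, with $m(\emptyset)=0$. By (4.5) and (4.1), $|\mathbf b_I|\le Ce^{-cm(I)}$.

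Let $E$ be multiplication by $e^{\vartheta m(I)}$. In every term of (4.5), $|m(I)-m(I')|$ is at most the largest diameter of a block. The Schur test therefore gives $\|E\Gamma E^{-1}-\Gamma\|_{\rm op}\le C\vartheta$ for small $\vartheta$. Fixing $\vartheta$ small enough, we get $|E\mathbf a|\le C|E\mathbf b|\le C$.

Deleting the coefficients with $m(I)>J$ thus changes the projection by at most $Ce^{-\vartheta J}$ in $L^2$. Let $n\to\infty$. ∎

**Lemma 4.4.** *For $q\in\mathcal P$, we have $\|q\|^2\le Cp^\ell\|q\|_\pi^2$. There is a linear map $Q:\mathbb H\to\mathcal P$ with $\pi(Qh)=\pi h$ such that, uniformly in $h$,*
$$\|Qh-h_\le\|^2\prec p^{-1}\|h\|^2,\qquad \|h-Qh\|_\pi^2\prec p^{-\ell-1}\|h\|^2. \tag{4.7}$$
*In particular,*
$$\|h_\le\|^2\prec p^\ell\|h\|_\pi^2+p^{-1}\|h\|^2. \tag{4.8}$$

*Proof:* The first cumulant tensor of $Y$ vanishes. By (4.1), every other one has squared norm $O(p)$. A product of cumulant tensors of total order $m$ therefore has squared norm $O(p^{m/2})$, and so does $\mathbb EY^{\otimes m}$. For $A$ of order $j\le\ell$, the second identity in (4.4) gives
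$$\|\mathcal W(A)\|^2\le C\sum_{m\le j}p^{j-m}p^{m/2}|A|^2\le Cp^j|A|^2. \tag{4.9}$$
With Lemma 4.2, this proves the first claim.

For $\ell<k\le2\ell+1$, the first identity in (4.4) gives $\langle B_k,y^{\otimes k}\rangle=\sum_{j\le k}\mathcal W(A_{kj})$, where
$$|A_{kj}|^2\le Cp^{(k-j)/2}|B_k|^2\le Cp^{-(k+j)/2}\|h\|^2,\qquad A_{k,k-1}=0.$$
Let $h_{\rm tail}$ be the part of $h$ of degree above $2\ell+1$. Bounding the second moment operator of its features by the Hilbert–Schmidt norm, and using (4.2) and (4.3),
$$\|h_{\rm tail}\|_\pi^2\le\big(\mathbb Ef_{>2\ell+1}(Y_0'Y_0^*/D)^2\big)^{1/2}\|h\|^2\prec p^{-\ell-1}\|h\|^2.$$
Define
$$Qh=h_\le+\sum_{\ell<k\le2\ell+1}\ \sum_{j\le\ell}\mathcal W(A_{kj})+\pi h_{\rm tail}.$$
Wick polynomials of positive degree are centered, so $\pi(Qh)=\pi h$. The nonzero terms of the double sum have $k\ge j+2$, so (4.9) gives the first bound in (4.7). The omitted terms have $j,k>\ell$, so (4.6) gives the second. Applying the first claim to $Qh$ yields (4.8). ∎

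### 4.3 The empirical kernel matrix

Let $\phi_t\in\mathbb H$ represent evaluation at $Y_{t-1}$. Define $\Phi:\mathbb H\to\mathbb R^T$ by $(\Phi h)_t=\omega_th(Y_{t-1})$, with adjoint $\Phi'$. The empirical kernel matrix is $\mathbf K=\Phi\Phi'$. Divide $\{1,\dots,T\}$ into consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$ of length $p$, the last possibly shorter.

**Lemma 4.5.** *For every block $\mathcal B$,*
$$\Theta_{\mathcal B}:=\sup_{\|h\|\le1}\sum_{t\in\mathcal B}\big(h(Y_{t-1})-\pi h\big)^2\prec1.$$

*Proof:* The supremum is the norm of the Gram matrix of the vectors $\phi_t-\mathbb E\phi_t$. Their constant component is zero.

The components of degree at least two have uncentered Gram entries $f_{>1}(\widehat\gamma_{st})$. These are $\prec1$, and $\prec1/p$ when $|s-t|>L$, so the absolute row sums are $\prec1$. The mean of these components has squared norm $\mathbb Ef_{>1}(Y_0'Y_0^*/D)\prec1/p$. Centering them therefore costs $\prec1$.

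For the linear component, fix a coordinate $i$. The matrix $(X_{i,t-j})_{t\in\mathcal B,\,j\le p}$ is a submatrix of a convolution operator. Its symbol is the trigonometric polynomial whose coefficients are at most $2p$ consecutive values $X_{i,u}$. Lemma 4.1, applied on a frequency grid of mesh $p^{-2}$, shows that the supremum of this symbol is $\prec\sqrt p$. The normalization by $\sqrt D$ completes the proof. ∎

**Lemma 4.6.** *Fix $\eta>0$. With probability tending to one, $\mathbf K+\mu I\succeq cI$ and*
$$T\|h\|_\pi^2\le C|\Phi h|^2+p^\eta\|h\|^2\qquad\text{for all }h\in\mathbb H. \tag{4.10}$$

*Proof:* By (4.3), we may ignore the factors $\omega_t$. The first claim is immediate if $f$ is a polynomial. Otherwise choose $k\ge2\ell+4$ with $a_k>0$ and (2.2). The matrix $(f(\widehat\gamma_{st}))$ dominates $a_k(\widehat\gamma_{st}^k)$. By (4.3),
$$\max_s\sum_t|\widehat\gamma_{st}^k-\gamma(s-t)^k|\prec p^{-1/2}+Tp^{-k/2}.$$
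Diagonal dominance gives the first claim.

For (4.10) we follow the method of Rudelson (1999). Keep every third full block. This leaves $m$ blocks, with $T/4\le mp\le T$. Their windows are at distance at least $p$ from each other, so up to a negligible total variation error they are independent.

Put $\Sigma=\mathbb E\,\phi_t\otimes\phi_t$ and $\Lambda=T\Sigma+p^\eta I$. For the retained blocks, let
$$Z_i=\Lambda^{-1/2}\sum_{t\in\mathcal B_i}\phi_t\otimes\phi_t\ \Lambda^{-1/2},\qquad Z=\sum_iZ_i.$$
Then $\|\mathbb EZ\|_{\rm op}\le1$ and $\operatorname{tr}Z\prec T$. By Lemma 4.5,
$$\chi:=\max_i\|Z_i\|_{\rm op}\le2p/T+2p^{-\eta}\max_i\Theta_{\mathcal B_i}\prec p^{-\min(\delta,\eta)}.$$

The noncommutative Khintchine inequality (Lust-Piquard, 1986) states that $\mathbb E\operatorname{tr}(\sum_i\pm A_i)^q\le C_q\operatorname{tr}(\sum_iA_i^2)^{q/2}$ for self-adjoint trace-class $A_i$, independent signs and even $q$. Symmetrization and $\sum_iZ_i^2\preceq\chi Z$ give, for $x=\mathbb E\|Z-\mathbb EZ\|_{\rm op}^q<\infty$,
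$$x\le C_q\,\mathbb E\big(\chi^{q/2}\|Z\|_{\rm op}^{q/2-1}\operatorname{tr}Z\big)\le C_q\big(\mathbb E\chi^q(\operatorname{tr}Z)^2\big)^{1/2}(1+x)^{1/2}.$$
For large $q$, this forces $x\to0$. On the event $\|Z-\mathbb EZ\|_{\rm op}\le1/8$,
$$\sum_th(Y_{t-1})^2\ge\tfrac T4\|h\|_\pi^2-\tfrac18\big(T\|h\|_\pi^2+p^\eta\|h\|^2\big),$$
which proves (4.10). ∎

## 5 Proofs of main results

Problem (2.1) separates over the coordinates of the response. We fix one coordinate. From now on, the response $X_t$ and the innovation $e_t$ refer to it, and $\sigma^2=\mathbb Ee_t^2>0$. With $\mathbf X=(X_1,\dots,X_T)'$, the estimator is
$$\widehat g_T=\omega\widehat F,\qquad \widehat F=S\mathbf X,\qquad S=\Phi'(\mathbf K+\mu I)^{-1}.$$

### 5.1 An approximate solution of the normal equations

Put $\widetilde e_t=e_t^{(L)}$. It is centered, and its $L^2$ distance from $e_t$ is negligible by Lemma 4.3. By Lemma 4.2, it differs from $X_t$ by $O(L^\ell)$ Wick monomials with bounded coefficients, so $\widetilde e_t\prec1$. Define
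$$\alpha_t=\frac1v\sum_{j=0}^Lb_j\widetilde e_{t+j},\qquad F_0(Y_{t-1})=X_t-\sum_{j=0}^Lc_j\widetilde e_{t-j}.$$

Since $c_0=1$, the term $X_t$ cancels and $F_0\in\mathcal P$. We have $\|F_0\|_\pi\le C$, so $\|F_0\|^2\le Cp^\ell$ by Lemma 4.4.

The variable $\alpha_t$ is centered, depends only on times within $L$ of $t$, and satisfies $(1+\mu)\alpha_t\prec1$. It is built from present and future innovations. Hence $(1+\mu)\,\mathbb E\alpha_tq(Y_{t-1})$ is negligible, uniformly over $q\in\mathcal P$ with $\|q\|_\pi\le1$.

The factorization in Lemma 2.1 gives, up to a negligible error,
$$\sum_{t\in\mathbb Z}w_{s-t}\alpha_t=X_s-F_0(Y_{s-1}). \tag{5.1}$$
Our candidate for $\widehat F$ is
$$\widetilde F=F_0+M-QM,\qquad M=\sum_{t=1}^T\alpha_t\phi_t=\Phi'\boldsymbol\alpha,\qquad \boldsymbol\alpha=(\alpha_t/\omega_t)_{t\le T}.$$

**Lemma 5.1.** *Let $M_{\mathcal J}=\sum_{t\in\mathcal J}\alpha_t\phi_t$. For a block $\mathcal B$, we have $(1+\mu)\|M_{\mathcal B}\|\prec\sqrt p$. For any union $\mathcal J$ of blocks, $(1+\mu)^2\,\mathbb E\|M_{\mathcal J}\|^2\prec T$.*

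*Proof:* Write
$$M_{\mathcal B}=\sum_{t\in\mathcal B}\alpha_t(\phi_t-\mathbb E\phi_t)+\Big(\sum_{t\in\mathcal B}\alpha_t\Big)\mathbb E\phi_1.$$
Lemmas 4.5 and 4.1 give the first claim.

Decompose a test function as $h=Qh+(h-Qh)$. The near orthogonality of $\alpha_t$ to $\mathcal P$ and (4.7) give $(1+\mu)\|\mathbb E\alpha_t\phi_t\|\prec p^{-(\ell+1)/2}$. Sums over blocks whose indices differ by at least three are separated. Therefore
$$(1+\mu)^2\,\mathbb E\|M_{\mathcal J}\|^2\prec T+T^2p^{-\ell-1}\le2T.\qquad∎$$

**Lemma 5.2.** *The vector $r=\mathbf X-\Phi\widetilde F-\mu\boldsymbol\alpha$ satisfies $|r|^2\prec_PT\Delta$.*

*Proof:* Let $r_s^\circ=X_s-\widetilde F(Y_{s-1})-\mu\alpha_s$. By (4.3), $|r-r^\circ|\prec_Pp^{-1/2}(\sqrt T+|r^\circ|)$. It therefore suffices to prove $\mathbb E|r^\circ|^2\prec T\Delta$. By (5.1), up to a negligible error,
$$r_s^\circ=\sum_{|t-s|\le L}f_{>\ell}(\gamma(s-t))\,\alpha_t-(M-QM)(Y_{s-1}). \tag{5.2}$$
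Restricting the sum to $1\le t\le T$ changes at most $2L$ entries, each by $\prec1$, so we do so.

For $s\in\mathcal B_i$, let $\mathcal N$ be the union of the blocks with indices within two of $i$. Write $M=N+M_{\rm far}$ with $N=M_{\mathcal N}$.

*Distant observations.* The element $M_{\rm far}$ is separated from $Y_{s-1}$. By (4.7) and Lemma 5.1,
$$\mathbb E\big[(M_{\rm far}-QM_{\rm far})(Y_{s-1})^2\big]\prec Tp^{-\ell-1}\le\Delta.$$

*The polynomial correction.* Put $q=QN-N_\le$. Then $\pi q=\pi N_>$, so
$$N-QN=(N_>-\pi N_>)-(q-\pi q).$$
By (4.7) and Lemma 5.1, $\|q\|\prec1$. Lemma 4.5 gives $\sum_{s\in\mathcal B_i}(q(Y_{s-1})-\pi q)^2\prec1$. Summed over the blocks, this contributes $\prec T/p$.

*Nearby observations.* It remains to consider
$$N_>(Y_{s-1})-\pi N_>=\sum_{t\in\mathcal N}\alpha_tx_t,\qquad x_t=f_{>\ell}(\widehat\gamma_{st})-\mathbb E^*f_{>\ell}(Y_{t-1}'Y_0^*/D).$$
By (4.2) and (4.3), the terms with $|t-s|\le L$ cancel the sum in (5.2) up to $\prec p^{-1/2}$. For the other terms, $x_t\prec1/p$. Expand the second moment of their sum as $\sum_{t,u}\mathbb E\,\alpha_t\alpha_ux_tx_u$. The pairs with $|t-u|\le3L$ contribute $\prec1/p$.

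For any other pair, set to zero all observations at times within $2L$ of $t$, in both $x_t$ and $x_u$. Each normalized inner product changes by $\prec1/p$. These inner products are $\prec p^{-1/2}$, so by (4.2) the values $x_t$ and $x_u$ change by $\prec p^{-3/2}$. After the change, the centered factor $\alpha_t$ is separated from the other three, and the expectation is negligible.

Each such pair thus contributes $\prec p^{-5/2}$. There are $O(p^2)$ pairs, for a total of $\prec p^{-1/2}\le\Delta$. Summing the bounds over $s$ proves the lemma. ∎

### 5.2 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** We work on the event of Lemma 4.6, with $\eta$ arbitrarily small. Put $\zeta=F_0-QM\in\mathcal P$, so that $\widetilde F=\Phi'\boldsymbol\alpha+\zeta$. Then $\mathbf X=(\mathbf K+\mu I)\boldsymbol\alpha+\Phi\zeta+r$, and hence
$$\widehat F-\widetilde F=Sr-h,\qquad h=(I-S\Phi)\zeta.$$

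We have $|\Phi Sr|\le|r|$ and $\|Sr\|\le C|r|$. So (4.10) and Lemma 5.2 give $\|Sr\|_\pi^2\prec_P\Delta$.

The operator $I-S\Phi$ is the identity on the null space of $\Phi$. It equals $\mu/(x+\mu)$ on an eigenspace of $\Phi'\Phi$ with eigenvalue $x>0$. It follows that $\|h\|^2\le\langle\zeta,h\rangle$ and $|\Phi h|^2\le\mu\langle\zeta,h\rangle$. Consequently,
$$H^2:=|\Phi h|^2+(1+\mu)\|h\|^2\le2(1+\mu)\big(\langle F_0,h\rangle-\langle QM,h_\le\rangle\big).$$
The first term satisfies
$$(1+\mu)|\langle F_0,h\rangle|\le C\sqrt{(1+\mu)p^\ell}\,H\le C\sqrt{T\Delta}\,H.$$
For the second, (4.7) and Lemma 5.1 give $(1+\mu)\|QM\|\prec_P\sqrt T$. By (4.8) and (4.10),
$$\|h_\le\|^2\prec_P(p^\ell/T+1/p)H^2\le2\Delta H^2.$$
Thus $H^2\prec_PT\Delta$, and (4.10) gives $\|h\|_\pi^2\prec_P\Delta$.

Next, $\|\widetilde F-F_0\|_\pi^2=\|M-QM\|_\pi^2\prec_P\Delta$ by (4.7) and Lemma 5.1. The function $\omega$ is bounded, and $\|(\omega-1)F_0\|_\pi^2\prec1/p$. We conclude that
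$$\|\widehat g_T-F_0\|_\pi^2\prec_P\Delta.$$
Finally, $X_0-F_0(Y_{-1})$ is at negligible $L^2$ distance from $\sum_jc_je_{-j}$. Summing over the coordinates proves the first assertion. Since $\{e_t\}$ is white noise and $\sum_jc_j^2=\int w/v$ is bounded, (3.1) follows. ∎

**Proof of Theorem 3.2.** Use blocks of length one. Now $\widehat\gamma_{st}\prec p^{-1/2}$ for all $s\ne t$, and $\Theta_{\mathcal B}=\|\phi_t-\mathbb E\phi_t\|^2\prec1$. The proof of Lemma 4.6 applies with all blocks retained.

Compute $\widetilde e_t$ from the $t$-th pair, and put
$$\alpha_t=\frac{\widetilde e_t}{\mu+f_{>\ell}(\gamma(0))},\qquad F_0(Y_{t-1})=X_t-\widetilde e_t.$$
The bound on $\mathbb E\|M_{\mathcal J}\|^2$ in Lemma 5.1 holds by independence and the same estimate of the mean. In Lemma 5.2, take $\mathcal N=\{s\}$. The distant part is bounded as before. For $N=\alpha_s\phi_s$, (4.3) and (4.7) give
$$(N-QN)(Y_{s-1})-f_{>\ell}(\gamma(0))\,\alpha_s\prec p^{-1/2}.$$
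So $|r|^2\prec_PT\Delta$ again. The preceding proof yields $\|\widehat g_T-F_0\|_\pi\to0$ in probability, and the risk of $F_0$ is $\mathbb E\widetilde e_t^{\,2}\to\sigma^2$. ∎

### 5.3 Proof of Theorem 3.4

Let $\mathbf 1_t$ be the $t$-th unit vector of $\mathbb R^T$. The vectors $u_t=(\omega_t\phi_t,\sqrt\mu\,\mathbf 1_t)\in\mathbb H\oplus\mathbb R^T$ have Gram matrix $\mathbf K+\mu I$. Let $\iota_1,\iota_2,\dots$ be their Gram–Schmidt orthonormalization. Then $G_{st}=\langle u_s,\iota_t\rangle$ is the lower triangular Cholesky factor, and $G_{tt}\ge\sqrt\mu$. Put $z=G^{-1}\mathbf X$.

The vector $\sum_{i\le t}z_i\iota_i$ is the shortest one whose inner product with $u_i$ is $X_i$ for all $i\le t$. Its $\mathbb H$ component is therefore $\widehat g_t/\omega$. This gives
$$X_s-\widehat g_{s-k}(Y_{s-1})=\sum_{j<k}G_{s,s-j}z_{s-j},\qquad |z|^2=\min_{F\in\mathbb H}\Big(\frac{|\mathbf X-\Phi F|^2}{\mu}+\|F\|^2\Big). \tag{5.3}$$
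In particular, $|z|^2\le|\mathbf X|^2/\mu$.

We show that $z_t\approx e_t/\sqrt v$ and $G_{t+j,t}\approx\sqrt v\,c_j$ on average over $t$. Write $\overline{\mathbb E}$ for expectation with $t$ also uniform on $\{1,\dots,T\}$. The $O(L)$ indices at the two ends do not affect the limits below.

*Step 1: the size of $z$.* Insert $\widetilde F$ in (5.3). Since $\zeta\in\mathcal P$,
$$\|\widetilde F\|^2=\boldsymbol\alpha'\Phi\widetilde F+\langle\widetilde F_\le,\zeta\rangle.$$
Here $\|\widetilde F_\le\|^2\prec_Pp^\ell+T/p$ and $\|\zeta\|^2\prec_PT$, so the last term is $o_P(T)$. Substituting $\Phi\widetilde F=\mathbf X-\mu\boldsymbol\alpha-r$ and using Lemma 5.2 gives
$$|z|^2\le\boldsymbol\alpha'\mathbf X+o_P(T).$$
We have $\mathbb E\alpha_tX_t\to\sigma^2/v$, and separation gives $\operatorname{Var}\sum_t\alpha_tX_t\prec T$. So $|z|^2/T\le\sigma^2/v+o_P(1)$. Since $|\mathbf X|^2/T$ is uniformly integrable,
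$$\overline{\mathbb E}z_t^2\le\sigma^2/v+o(1). \tag{5.4}$$

*Step 2: the Cholesky factor.* Put $n_t=v^{-1/2}\sum_{j=0}^Lb_ju_{t-j}$, and let $n_t^>$ be its component orthogonal to $\mathcal P$. The corresponding components of $u_s$ and $u_t$ have inner product $w_{s-t}$, up to an error $\prec p^{-1/2}$. Lemma 2.1 gives, for fixed $j\ge0$,
$$\|n_t^>\|^2-1\prec p^{-1/2},\qquad \langle u_{t+j},n_t^>\rangle-\sqrt v\,c_j\prec p^{-1/2}. \tag{5.5}$$
We also have $\langle n_t,\iota_t\rangle=G_{tt}/\sqrt v$ and $\max_t\|n_t\|\prec1$. The squared lengths of the projections of the $\iota_t$ onto $\mathcal P$ sum to at most $\dim\mathcal P\le CT\Delta$. Hence
$$\overline{\mathbb E}\,\big|G_{tt}/\sqrt v-\langle n_t^>,\iota_t\rangle\big|\to0,\qquad\text{and so}\qquad \overline{\mathbb E}\big(1-\sqrt v/G_{tt}\big)_+\to0. \tag{5.6}$$

*Step 3: correlation with the innovation.* We claim that
$$\overline{\mathbb E}\,z_t\widetilde e_t=\sigma^2\,\overline{\mathbb E}\,G_{tt}^{-1}+o(1). \tag{5.7}$$
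Let $J=(\ell+3)L$ and $\mathcal I=\{t-J+1,\dots,t\}$. Let $\mathcal G$ be generated by the process up to time $t-J$. Let $x$ collect all coordinates of the observations at times strictly between $t-J$ and $t$.

Put $E_s=X_s-\widehat g_{t-J}(Y_{s-1})$ for $s\in\mathcal I$. By (5.3), $E=G_{\mathcal I\mathcal I}z_{\mathcal I}$. The Schur complement formula gives
$$V:=G_{\mathcal I\mathcal I}G_{\mathcal I\mathcal I}'=\mu I+\big(\langle\omega_s\phi_s,\mathcal R\,\omega_{s'}\phi_{s'}\rangle\big)_{s,s'\in\mathcal I},$$
where $\mathcal R$ is a $\mathcal G$-measurable operator with $0\preceq\mathcal R\preceq I$. Thus $z_t=\theta'E$, where
$$\theta_s=(V^{-1})_{ts}\big/\sqrt{(V^{-1})_{tt}},\qquad \theta_t=G_{tt}^{-1},\qquad |\theta|\le\mu^{-1/2}.$$

We now expand the features in $x$. Write a window as $y^\circ+y$, where $y$ holds its entries from $x$. The two parts have disjoint supports. Taylor expansion of $f$ shows that the parts of the feature vector that are homogeneous of degree $j$ in $y$ are orthogonal, with squared norms
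$$f^{(j)}(|y^\circ|^2/D)\,\frac{|y|^{2j}}{j!\,D^j}.$$
Moreover, $\omega(y^\circ+y)=\omega(y^\circ)e^{-\beta|y|^2/D}$ and $|y|\prec1$. So the Taylor expansion of $\omega_s\phi_s$ in $x$ to any fixed degree $m$ has remainder $\prec p^{-(m+1)/2}$.

First take $m=0$. Setting $x=0$ in $V$ produces a $\mathcal G$-measurable vector $\theta^\circ$ with $|\theta-\theta^\circ|\prec p^{-1/2}$, because both matrices dominate $\mu I$ and have norm $\prec1$. We have $|E|\le\|V\|_{\rm op}^{1/2}|z_{\mathcal I}|$ and $\sum_t|z_{\mathcal I}|^2\le J|z|^2\prec T$. Replacing $\theta$ by $\theta^\circ$ therefore costs $\prec1/p$ in mean square.

Next take $m=\ell$. Since $\|\widehat g_{t-J}/\omega\|^2\le|\mathbf X|^2/\mu\prec T$, each $\widehat g_{t-J}(Y_{s-1})$ equals a polynomial of degree $\ell$ in $x$, up to $\prec\sqrt\Delta$. Altogether,
$$\overline{\mathbb E}\big(z_t-\theta_t^\circ X_t-P(x)\big)^2\prec\Delta,$$
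where $P$ has degree at most $\ell$. Its coefficients are $\mathcal G$-measurable and have polynomially bounded moments.

For each monomial of $P$, there is an interval of length $L$ between $t-J$ and $t-L$ that contains none of its times. The coefficient and the factors before this interval are separated from $\widetilde e_t$ and the factors after it. The later factors form a polynomial of degree at most $\ell$ in the past of $t$, to which $e_t$ is orthogonal. So $\mathbb E\,\widetilde e_tP(x)$ is negligible. Separation also gives $\mathbb E\,\theta_t^\circ X_t\widetilde e_t=\sigma^2\,\mathbb E\theta_t^\circ+o(1)$. This proves (5.7).

*Step 4: conclusion.* By (5.4) and (5.7),
$$0\le\overline{\mathbb E}\Big(z_t-\frac{\widetilde e_t}{\sqrt v}\Big)^2\le\frac{2\sigma^2}{v}\,\overline{\mathbb E}\Big(1-\frac{\sqrt v}{G_{tt}}\Big)+o(1).$$
Together with (5.6), this implies both
$$\overline{\mathbb E}\big(z_t-e_t/\sqrt v\big)^2\to0\qquad\text{and}\qquad\overline{\mathbb E}\,\big|1-\sqrt v/G_{tt}\big|\to0.$$
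For a uniform index $t$, (5.5) and (5.6) now give $\|\iota_t-n_t^>\|\to0$ in probability. Hence $G_{t+j,t}\to\sqrt v\,c_j$ in probability.

With probability tending to one, all entries of $G$ are bounded by $\max_s\|u_s\|\le C$. The variables $e_t^2$ are uniformly integrable. Therefore, for each fixed $j$,
$$\frac1T\sum_{t\le T-j}(G_{t+j,t}z_t-c_je_t)^2\to0$$
in probability. Substitution in (5.3) and summation over the coordinates prove the first assertion. The ergodic theorem gives (3.2). ∎

## References

- Atanasov, A., Zavatone-Veth, J. A. and Pehlevan, C. (2024). Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.
- Baxter, G. (1962). An asymptotic result for the finite predictor. *Mathematica Scandinavica* 10.
- Cheng, F. and Mikulincer, D. (2026). Marchenko–Pastur law for tensor powers of exchangeable unconditional vectors. arXiv:2607.21759.
- Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* 34.
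- Donhauser, K., Wu, M. and Yang, F. (2021). How rotational invariance of common kernels prevents generalization in high dimensions. *ICML*.
- Düker, M.-C. and Waterbury, A. (2025). Kernel estimation for nonlinear dynamics. arXiv:2502.18634.
- El Karoui, N. (2010). The spectrum of kernel random matrices. *Annals of Statistics* 38.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49.
- Giraitis, L. and Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*. Birkhäuser.
- Hayashi, F. and Sims, C. (1983). Nearly efficient estimation of time series models with predetermined, but not exogenous, instruments. *Econometrica* 51.
- Kachaiev, O., Villa, S. and Rosasco, L. (2026). Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399.
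- Liang, T. and Rakhlin, A. (2020). Just interpolate: kernel "ridgeless" regression can generalize. *Annals of Statistics* 48.
- Lust-Piquard, F. (1986). Inégalités de Khintchine dans $C_p$ ($1<p<\infty$). *Comptes Rendus de l'Académie des Sciences* 303.
- Mei, S., Misiakiewicz, T. and Montanari, A. (2022). Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis* 59.
- Meyn, S. P. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press.
- Misiakiewicz, T. (2022). Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425.
- Nagel, S. (2025). Seemingly virtuous complexity in return prediction. NBER working paper.
- Nakakita, S. and Imaizumi, M. (2022). Benign overfitting in time series linear models with over-parameterization. arXiv:2204.08369.
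- Pandit, P., Wang, Z. and Zhu, Y. (2024). Universality of kernel random matrices and kernel regression in the quadratic regime. arXiv:2408.01062.
- Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis* 164.
- Ziemann, I. and Tu, S. (2022). Learning with little mixing. *NeurIPS*.
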